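# Optimal local smoothing with unknown volatility and irregular errors for Harris recurrent Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the regression function in a heteroscedastic model whose regressor is a Harris recurrent Markov chain with recurrence index $\beta\in(0,1]$, under local conditions on its transitions and a condition on its range. The regression function and the log-volatility have known Hölder smoothness $s$ and $\gamma\le s$. The errors are i.i.d. and independent of the chain. Their density is symmetric, unimodal, and regular near its mode and in its tails, but may have jumps or cusps elsewhere. For each such density, treated as known, we find the minimax rate up to logarithmic factors. For irregular densities this rate depends on the smoothness of the volatility. We also find the minimax rates when the density is unknown. The largest loss from not knowing it is a factor $n^{\Delta+o(1)}$, with $\Delta$ explicit, and $\Delta=0$ if and only if $\gamma(3\beta-2)\le1$. This threshold does not involve the smoothness of the regression function.

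## 1. Introduction

Quantile-based smoothers are attractive for economic time series because they need no moments of the errors and tolerate a roughly varying volatility. Li and Li (2016) extended the local composite quantile regression (CQR) of Kai et al. (2010) to the model

$$Y_t=m(X_t)+\sigma(X_t)e_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $\{X_t\}$ is Harris recurrent and $e_t$ has a symmetric density $f$. Let $N\approx n^\beta$ be the order of the number of visits to a neighbourhood of $x_0$. Their local linear estimator of $m(x_0)$ has rate $N^{-2/5}$. It needs only continuity of $\sigma$. Its weighted version estimates $f$ from all $n$ residuals, but uses that estimate only to improve a constant.

This suggests two questions. Is the smoothness of $\sigma$ really irrelevant to how well $m$ can be estimated? And, since $n$ may be much larger than $N$, do the distant residuals reveal everything about $f$ that is useful at $x_0$?

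For regular densities, $f$ affects constants rather than rates; see Linton and Xiao (2007), Zhao and Yang (2023) and Young et al. (2026). Irregular densities allow faster rates (Ibragimov and Has'minskii, 1981). Müller and Wefelmeyer (2010) and Jirak et al. (2014) obtain such rates in regression from an endpoint of the error distribution.

The closest work concerns an unknown irregular density in the location model. Kao et al. (2024), Compton and Valiant (2025) and Wang and Gao (2026) construct rate-adaptive estimators, and Compton and Schramm (2026) treat linear regression. Compton and Valiant show that the Hellinger two-point rate is nearly attainable for a known unimodal density, but not adaptively over all symmetric unimodal densities. We borrow their idea of random staircase densities, and our location scores extend their interval comparisons. We know of no result of this kind with a nonparametric volatility, even for i.i.d. regressors. The opposite effect, of a rough mean on volatility estimation, is classical (Hall and Carroll, 1989; Wang et al., 2008).

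Under the assumptions of Section 3, we answer both questions. First, with $f$ known, the two-point rate is in general not attainable in (1.1). For uniform errors, for example, the minimax rate is

$$N^{-\frac{s}{2s+1}\cdot\frac{2\gamma+1}{\gamma+1}}$$

up to logarithms. Its exponent moves from the regular value $s/(2s+1)$ to the boundary value $s/(s+1)$ as $\gamma$ increases from $0$ to $s$. Second, not knowing $f$ costs at most a factor $n^{\Delta+o(1)}$, where

$$\Delta=\frac{s\,(3\beta\gamma-2\gamma-1)_+}{3(\gamma+1)(2s+1)},\tag{1.2}$$

and this exponent cannot be reduced. There is thus no polynomial cost for a Gaussian random walk regressor. For a stationary regressor there is none exactly when $\gamma\le1$.

Section 2 introduces the rates and the estimator. Sections 3 and 4 treat known and unknown $f$. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

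## 2. Methodology

Throughout, $\ell=\log n$, and $A\ge4$ and $0<\gamma\le s$ are fixed.

### 2.1. Harris recurrent Markov processes

Let $\{X_t\}$ have transition probability $\mathsf P(x,\cdot)$, invariant measure $\pi_s$ and regeneration count $T(n)$. Put $N=n$ and $\beta=1$ if the chain is positive recurrent. Put $N=n^\beta L_s(n)$ if it is $\beta$-null recurrent, where $L_s$ is the associated slowly varying function.

We use two facts from Karlsen and Tjøstheim (2001). The ratio $T(n)/N$ converges in distribution to a positive, finite variable. For bounded $\pi_s$-integrable $k$, we have $T(n)^{-1}\sum_{t\le n}k(X_t)\to\int k\,d\pi_s$ almost surely.

Let $D_0,D_1,\dots$ be a finite or infinite family of disjoint unit intervals, with $D_0$ centred at $x_0$. Let $G$ be the union of those $D_i$, $i\le n\ell/N$, which contain at least $N/\ell^3$ regressors. Sort the observations in $G$ by $X_t$ and deal them cyclically into $\lceil7\ell\rceil$ *folds*.

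### 2.2. Parameter classes and rates

Let $\Sigma(\alpha)$ contain the functions on $\mathbb R$ whose derivative of order $q=\lceil\alpha\rceil-1$ is Hölder continuous with exponent $\alpha-q$ and constant $A$. Write $\tau=\log\sigma$ and

$$\Theta=\{(m,\sigma):m\in\Sigma(s),\ \tau\in\Sigma(\gamma),\ |\tau|\le\log A\}.$$

Let $\mathcal F=\mathcal F(A)$ contain the even densities $f$, nonincreasing on $[0,\infty)$, such that $g=\sqrt f$ is absolutely continuous on $[0,1/A]$ and on $[A,\infty)$, and

$$f(0)\le A,\qquad f(1/A)\ge1/A,\qquad\int_0^{1/A}g'^2+\int_A^\infty y^2g'(y)^2dy\le A.$$

Only monotonicity is required between $1/A$ and $A$. We measure irregularity by a one-sided version of the squared Hellinger distance to a translate,

$$H_f(w)=\int_{\mathbb R}\big[g(y_+)-g((y+w)_+)\big]^2dy .$$

For $J>0$, put $v_J=(J/N)^{\gamma/(\gamma+1)}$. Let $J_n(f)$ be the unique solution of $H_f(v_J)=v_J/J$, and let $\mathcal F_n(J)=\{f\in\mathcal F:J_n(f)\le J\}$. By Lemma A.1 below,

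$$1/A\le J_n(f)\le CN^{\gamma/(2\gamma+1)}.$$

A fixed density with a jump is at the lower end, and one with finite Fisher information is at the upper end. In between, a staircase with $J$ equal steps has $J_n(f)$ of order $J$. The two rates are

$$\delta_n(J)=\Big(\frac{Jv_J}{N}\Big)^{\frac s{2s+1}},\qquad
\rho_n(J)=\max\Big\{\delta_n(J),\Big(\frac{\min(1,J^3/n)}{N}\Big)^{\frac s{2s+1}}\Big\}.\tag{2.1}$$

We write $\delta_n(f)$ and $\rho_n(f)$ for their values at $J=J_n(f)$.

### 2.3. Local composite estimators

**The local fit.** The operation $\mathrm{Fit}(\alpha,b,W)$ takes a smoothness $\alpha$, a tolerance $b$, and estimating functions $W_t(u)$ computed on an unused fold.

Put $q=\lceil\alpha\rceil-1$ and $h=(b/2A)^{1/\alpha}$. Cut each $D_i\subset G$ into equal cells $Q$ of length in $[h/2,h]$, and cut each cell into $2q+1$ equal pieces. The candidates on $Q$, with midpoint $x_Q$, are the polynomials of degree at most $q$ in $(x-x_Q)/|Q|$ with coefficients in $n^{-2}\mathbb Z$. Accept a candidate $P$ if, for every piece $I$,

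$$\sum_{X_t\in I}W_t\big(P(X_t)-2b\big)>0>\sum_{X_t\in I}W_t\big(P(X_t)+2b\big).\tag{2.2}$$

If a pilot function and a radius $\bar r\ge b$ are supplied, also require $P$ to be within $2\bar r$ of the pilot on $Q$. The output on $Q$ is the first accepted candidate in a fixed enumeration, or zero if there is none.

**The iteration.** Let $\Lambda=1+4(q+1)(2q+1)^q$ with $q=\lceil s\rceil-1$, and let $B=36A^7$. For a given $J\ge1$, put

$$r_0=\frac1{J\ell^2},\qquad r_*=\ell^{12}\max(v_J,J^2/n),\qquad\epsilon=\frac1{J\ell}.$$

*Step 0.* Let $\mu=\mathrm{Fit}\big(s,(\ell^9/N)^{s/(2s+1)},W\big)$ with $W_t(u)=\operatorname{sign}(Y_t-u)$. Stop if $r_*>r_0$. Otherwise let $\hat\tau=\mathrm{Fit}(\gamma,r_0/\Lambda,W)$ with $W_t(u)=1\{|Y_t-\mu(X_t)|>e^u\}-1+A^{-2}$.

Then, for $r=r_0,r_0/2,\dots$ and as long as $r\ge r_*$, carry out Steps 1–4 on four new folds. Here $w=600B^3r$ and $Z_t=(Y_t-\mu(X_t))e^{-\hat\tau(X_t)}$.

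*Step 1 (weights).* Let $2w\hat u_l^2$ be the proportion of the fold with $|Z_t|\in[lw,(l+1)w)$. For $l\in\mathcal L=\{l:1/(2B)\le lw\le2B\}$, put $\hat a_l=(\hat u_{l-2}-\hat u_{l+2}-2\epsilon)_+$. Call $l$ *retained* if $\hat a_l>0$ and $\hat u_{l-7}\le2B^8\hat u_{l-2}$. Let $\theta_l=\hat a_l/\hat u_{l-2}$ for retained $l$, and $\theta_l=0$ otherwise. Define

$$\psi=\sum_l\theta_l1_{[(l-4)w,(l+5)w)},\qquad\Psi(z)=\int_0^{|z|}\psi,$$

$$\chi(z)=\operatorname{sign}(z)\psi(|z|),\qquad\omega(z)=\Psi(z)+|z|\psi(|z|).$$

*Step 2 (centring).* Let $\bar\omega$ be the average of $\omega(Z_t)$ over the fold.

*Step 3 (mean).* Replace $\mu$ by $\mathrm{Fit}\big(s,(\ell^9Jr/N)^{s/(2s+1)},W\big)$. Use $W_t(u)=\chi\big((Y_t-u)e^{-\hat\tau(X_t)}\big)$, pilot $\mu$ and radius $r$.

*Step 4 (volatility).* With the new $\mu$, replace $\hat\tau$ by $\mathrm{Fit}(\gamma,r/(2\Lambda),W)$. Use $W_t(u)=\omega\big((Y_t-\mu(X_t))e^{-u}\big)-\bar\omega$, pilot $\hat\tau$ and radius $10B^2r$.

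Denote the final value of $\mu(x_0)$ by $\hat m_J$, set to zero if $x_0\notin G$.

As in weighted CQR, $\chi$ is a combination of indicator scores. Here their positions and number are also learned from the residuals. The function $\hat\tau$ tracks $\tau$ only up to an additive constant, which is all that is needed.

**Known density.** Define $z_0$ by $P(|e_t|\le z_0)=A^{-2}$, and let $f^*$ be the density of $e_t/z_0$. When $f$ is known, run the same iteration with

$$J=\max(1,J_n(f)),\qquad r_*=\ell^{12}v_J,\qquad\hat u_l=\sqrt{f^*(lw)},\qquad\bar\omega=E\omega(e_t/z_0).$$

Call the result $\tilde m_f$.

## 3. Asymptotic theory

**Assumption 1.** The chain $\{X_t\}$ is Harris recurrent, and is either positive recurrent or $\beta$-null recurrent with $0<\beta<1$.

**Assumption 2.** We have $\pi_s(D_0)>0$, and the following hold.

(i) For some $c_0>0$, $\mathsf P(x,I)\ge c_0|I|$ for all $i$, all $x\in D_i$ and all intervals $I\subset D_i$.

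(ii) For some bounded $\pi_s$-integrable $\bar p$, $\mathsf P(x,I)\le\bar p(x)|I|$ for all $x$ and all intervals $I\subset D_0$.

(iii) With probability tending to one, at least $n/\ell$ regressors lie in $\bigcup_{i\le n\ell/N}D_i$.

**Assumption 3.** The $e_t$ are i.i.d. with density $f\in\mathcal F$, and are independent of $\{X_t\}$.

**Assumption 4.** $(m,\sigma)\in\Theta$.

Assumption 2(iii) says that enough of the sample lies in regions visited about as often as $D_0$. It is automatic under positive recurrence. Assumption 3 imposes no moments. For large $A$ it covers the normal, Laplace, Student, Cauchy and uniform laws. The law of the chain is fixed, and the infima below are over all estimators, including those which use that law.

**Theorem 3.1.** *Under Assumptions 1–4,*

(i) $\displaystyle\sup_{f\in\mathcal F}\sup_\Theta P\big(|\tilde m_f-m(x_0)|>\ell^{13}\delta_n(f)\big)\to0$;

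(ii) $\displaystyle\liminf_n\inf_{f\in\mathcal F}\inf_{\bar m}\sup_\Theta P\big(|\bar m-m(x_0)|\ge\ell^{-2}\delta_n(f)\big)\ge\tfrac12$.

The rate has a simple reading. At $J=J_n(f)$, the number $v=v_J$ solves $Nv^{1/\gamma}H_f(v)=1$, which is the usual modulus equation (Donoho and Liu, 1991) for estimating the *volatility*. Uncertainty about $\sigma$ blurs the features of $f$ at scale $v$. The blurred density has Fisher information of order $H_f(v)/v^2=1/(Jv)$, and $\delta_n$ is the ordinary nonparametric rate with that information per observation.

## 4. Unknown error density and data-driven selection

We select $J$ by the method of Lepski (1990). For $J=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, form the interval with centre $\hat m_J$ and radius $\ell^{12}\rho_n(J)$. Take the smallest $J$ such that the intervals with indices $J'\ge J$ intersect. Let $\hat m(x_0)$ be the midpoint of their intersection.

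**Theorem 4.1.** *Under Assumptions 1–4,*

(i) $\displaystyle\sup_{f\in\mathcal F}\sup_\Theta P\big(|\hat m(x_0)-m(x_0)|>\ell^{13}\rho_n(f)\big)\to0$;

(ii) *for every sequence $J$ with $\ell\le J\le N^{\gamma/(2\gamma+1)}$,*

$$\liminf_n\inf_{\bar m}\sup_{f\in\mathcal F_n(J)}\sup_\Theta P\big(|\bar m-m(x_0)|\ge\ell^{-3}\rho_n(J)\big)\ge\tfrac12 .$$

Thus one estimator is minimax, up to logarithms, over all these classes at once. The extra term in $\rho_n$ arises because $n$ residuals locate $J$ equal steps only to within $J^2/n$. This matters only when $J^2/n$ exceeds the blur $v_J$ already caused by the volatility.

**Corollary 4.1.** *Let Assumptions 1–4 hold and let $\Delta$ be as in (1.2).*

(i) *We have $\sup_{f\in\mathcal F}\rho_n(f)/\delta_n(f)\le n^{\Delta+o(1)}$. If $\gamma(3\beta-2)<1$, then $\rho_n(f)=\delta_n(f)$ for all $f\in\mathcal F$ and all large $n$.*

(ii) *If $\gamma(3\beta-2)>1$, then for every sequence of estimators $\bar m_n$ there is a fixed, positive and continuous $f\in\mathcal F$ such that, for every $\varepsilon>0$,*

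$$\limsup_n\sup_\Theta P\big(|\bar m_n-m(x_0)|\ge n^{\Delta-\varepsilon}\delta_n(f)\big)\ge\tfrac13 .$$

The density in (ii) does not change with $n$, and it satisfies the error assumption of Li and Li (2016).

## 5. Examples

**Example 5.1 (regressors).** A stationary Gaussian AR(1) process satisfies Assumptions 1–2 with the single interval $D_0$. The Gaussian random walk started at zero satisfies them with $\beta=1/2$ and $N\asymp\sqrt n$. For it, tile the line by the $D_i$ in order of distance from $x_0$; part (iii) then follows from $EX_t^2=t$.

Every $\beta\in(0,1)$ can occur. Take $D_i=[i,i+1)$, $x_0=1/2$, $a=1/(1-\beta)$ and a small $c>0$. Let the integer part of $X_t$ start at $0$, move from $0$ to $i\ge1$ and from $i$ to $0$ with probability $ci^{-a}$, and otherwise stay put. Let the fractional parts be independent uniforms.

Lebesgue measure is invariant, and the return time to $D_0$ has tail asymptotic to $c'k^{-\beta}$, so $N\asymp n^\beta$. Parts (i) and (ii) of Assumption 2 are immediate. The probability of reaching some $D_i$ with $i>n\ell/N$ by time $n$ is $O(\ell^{1-a})$, which gives (iii).

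**Example 5.2 (errors).** For $f(y)\propto(1-y^2)^a1\{|y|<1\}$ with $0\le a<1$, we have $H_f(w)\asymp w^{1+a}$. Hence

$$\delta_n(f)\asymp N^{-\frac{s(2\gamma+1)}{(2s+1)(1+\gamma+a\gamma)}}.$$

If $a\gamma\le1$, then $\rho_n(f)\asymp\delta_n(f)$ for every $\beta$. The table gives the exponent of $1/N$ for $s=2$. Local linear CQR has exponent $2/5$.

| Error law | $\gamma\downarrow0$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| Normal, Laplace, Student | 2/5 | 2/5 | 2/5 | 2/5 |
| Semicircle | 2/5 | 16/35 | 12/25 | 1/2 |
| Uniform | 2/5 | 8/15 | 3/5 | 2/3 |

For $s=\gamma=2$, not knowing $f$ has no polynomial cost if and only if $\beta\le5/6$. In the stationary case $\Delta=2/45$.

## 6. Conclusion and discussion

In model (1.1), the smoothness of the volatility determines how much of the irregularity of the errors can be used. Together with the recurrence index, it also determines whether the error density can be learned without loss.

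The estimator is designed to establish rates, and we make no claim about its finite sample performance. It uses $s$, $\gamma$, $A$, $N$ and the intervals $D_i$. Its constants and logarithmic factors have not been optimised. Adaptation to $s$ and $\gamma$, asymmetric errors, and irregularities at the mode are not treated here.

## Appendix. Proofs of the main results

The letters $c,C$ denote positive constants depending only on $s,\gamma,A$ and the chain, unless stated otherwise. We take $n$ large.

### A.1. Preliminary lemmas

**Lemma A.1.** *For $f\in\mathcal F$, $H_f$ is continuous, $H_f(w)/w$ is nondecreasing, and $H_f(kw)\le k^2H_f(w)$ for integers $k\ge1$. For $0<w\le1/A$,*

$$\frac{w^2}{8A^2}\le H_f(w)\le Aw,\qquad K_f(w):=\int_0^\infty[g(ye^{-w})-g(y)]^2dy\le CH_f(w).$$

*Proof.* Let $\nu=-dg$, a positive measure on $(0,\infty)$. Then

$$H_f(w)=\iint(w-|y-y'|)_+\,\nu(dy)\nu(dy').\tag{A.1}$$

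This gives continuity, monotonicity and $H_f(w)\le wg(0)^2\le Aw$. The bound for $kw$ is Minkowski's inequality.

Since $f(2A)\le1/(4A)$, we have $\int_0^{2A}[g(y)-g(y+w)]dy\ge w/(2\sqrt A)$. The Cauchy–Schwarz inequality gives the lower bound.

The part of $K_f(w)$ over $y\le2A$ is at most $H_f(2Aw)\le CH_f(w)$. The rest is at most $Cw^2\int_A^\infty y^2g'^2\le CH_f(w)$. ∎

**Lemma A.2.** *With probability tending to one, the following hold.*

(a) *We have $D_0\subset G$, and each fold has at least $n/\ell^3$ observations. Each interval $I\subset D_i\subset G$ with $|I|\ge\ell^6/N$ contains at least $N|I|/\ell^6$ regressors of each fold.*

(b) *Each interval $I\subset D_0$ with $|I|\ge1/N$ contains at most $C\ell N|I|$ regressors.*

*Proof.* Let $n_I=\sum_{t=2}^n1\{X_t\in I\}$ and $p_I=\sum_{t=2}^n\mathsf P(X_{t-1},I)$. The usual exponential supermartingales give, with probability at least $1-2n^{-10}$,

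$$(1-e^{-1})p_I-10\ell\le n_I\le(e-1)p_I+10\ell .$$

A union bound makes this simultaneous over the subintervals of $D_i$, $i\le n\ell/N$, with endpoints on a grid of mesh $1/n$. Other intervals are approximated from inside and outside.

By Section 2.1, with probability tending to one, $D_0$ is visited at least $N/\ell$ times and $\sum_t\bar p(X_t)\le\ell N$. Assumption 2(ii) then gives (b).

By Assumption 2(i), $p_I\ge cN|I|/\ell^3$ when $I\subset D_i\subset G$. By Assumption 2(iii), $G$ contains at least $n/\ell-(n\ell/N+1)N/\ell^3\ge n/(2\ell)$ regressors. Cyclic dealing divides each of these counts equally among the folds, up to one observation. This gives (a). ∎

From now on we condition on a design satisfying Lemma A.2. In each step of the estimator we also condition on the folds already used. An event is *typical* if it fails with conditional probability at most $\exp(-c\ell^2)$. An intersection of polynomially many typical events is typical.

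**Lemma A.3.** *Let $\lambda\in\Sigma(\alpha)$, $\alpha\in\{s,\gamma\}$, and $1/n\le b\le1$. Let the $W_t$ be independent across $t$ and bounded by $C$. Suppose that one of the following holds:*

(a) *$W_t$ is nonincreasing in $u$, and $\mathcal U_t=\{\lambda(X_t)\pm b\}$;*

(b) *the pilot is within $\bar r\le1$ of $\lambda$ on $G$, and $\mathcal U_t=\{u:b\le|u-\lambda(X_t)|\le5\bar r\}$.*

*Suppose that, for $u\in\mathcal U_t$, the variable $\operatorname{sign}(\lambda(X_t)-u)W_t(u)$ has mean at least $\eta>0$ and variance at most $V$, where*

$$Nb^{1/\alpha}\eta^2/(V+\eta)\ge\ell^8.\tag{A.2}$$

*Then, typically, $\mathrm{Fit}(\alpha,b,W)$ is within $\Lambda b$ of $\lambda$ on $G$.*

*Proof.* Condition (A.2) implies that the pieces are longer than $\ell^6/N$. Each therefore contains at least $cNb^{1/\alpha}/\ell^6$ observations of the fold. By Bernstein's inequality, a sum $\sum_{X_t\in I}W_t(u_t)$ typically has the sign of its mean, whenever the $u_t\in\mathcal U_t$ are fixed and all lie on the same side of $\lambda$.

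In case (b), only $O(n^{2q+2})$ candidates per cell are near the pilot, so this holds for all of them at once. In case (a), monotonicity reduces all comparisons below to $u_t=\lambda(X_t)\pm b$.

Rounding a Taylor polynomial gives a candidate $P_0$ with $|P_0-\lambda|\le b$ on $Q$. It satisfies (2.2) and is accepted. A candidate with $P\ge\lambda+3b$ throughout some piece, or $P\le\lambda-3b$ throughout some piece, violates (2.2).

By continuity, any accepted $P$ therefore has a point in every piece where $|P-P_0|\le4b$. Alternate pieces supply $q+1$ such points, separated by at least $|Q|/(2q+1)$. Lagrange interpolation gives $|P-P_0|\le(\Lambda-1)b$ on $Q$. ∎

### A.2. The learned scores

Fix $f\in\mathcal F_n(J)$ with $J\ge1$, and a stage $r\in[r_*,r_0]$. Suppose that, for some constant $\kappa$ with $e^{|\kappa|}\le6A^3$,

$$|\mu-m|\le r,\qquad|\hat\tau-\tau-\kappa|\le r\qquad\text{on }G.\tag{A.3}$$

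The density $f^*$ of $e_t^*=e^{-\kappa}e_t$ belongs to $\mathcal F(B)$. Since $e^\kappa w\ge v_J$, Lemma A.1 gives

$$H_{f^*}(w)=H_f(e^\kappa w)\ge cw/J.\tag{A.4}$$

Call $Z=e^\zeta e^*+d$ *admissible* if $|\zeta|,|d|\le60B^2r$. The choice of $w$ ensures that $z\mapsto e^\zeta z+d$ and its inverse move each point of $[-3B,3B]$ by less than $w$. The residuals $Z_t$ are admissible, with $|\zeta|\le r$ and $|d|\le Br$.

By Khinchin's theorem (Feller, 1971, Section V.9), $e^*$ has the law of $UR$, where $U$ is uniform on $[-1,1]$ and $R>0$ is independent of $U$. Put $\Gamma(\zeta)=E\Psi(e^\zeta R)$ and $S=\sum_{l\text{ retained}}\hat a_l^2$.

**Lemma A.4.** *Typically, Step 1 gives $S\ge c/J$ and scores bounded by $C$ with the following properties. For every admissible $Z$,*

$$E\chi(Z)^2+E\omega(Z)^2\le CwS,\tag{A.5}$$

$$\operatorname{sign}(d)\,E\chi(Z)\ge c|d|S,\tag{A.6}$$

$$\Gamma(\zeta-8B|d|)\le E\omega(Z)\le\Gamma(\zeta+8B|d|).\tag{A.7}$$

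*Moreover, $\Gamma$ is continuous and nondecreasing, and*

$$\Gamma(\zeta')-\Gamma(\zeta)\ge c(\zeta'-\zeta)S\qquad\text{for }-60B^2r\le\zeta\le\zeta'\le60B^2r.\tag{A.8}$$

*Proof.* Write $g_l=\sqrt{f^*(lw)}$ and $a_l=g_l-g_{l+1}$.

*The histogram.* Consider the bins used in Step 1. On $lw\le|z|<(l+1)w$, the root density of an admissible variable lies between $g_{l+2}-Cw$ and $g_{l-1}+Cw$. By Bernstein's inequality, the square root of a bin count is typically within $\ell$ of the square root of its mean.

The fold size $n'$ satisfies $n'w\ge\ell^9J^2$, and $w=o(\epsilon)$. Hence, typically,

$$g_{l+2}-\epsilon\le\hat u_l\le g_{l-1}+\epsilon.\tag{A.9}$$

The rest of the proof uses only (A.9). It implies

$$(a_l-4\epsilon)_+\le\hat a_l\le g_{l-3}-g_{l+4}.$$

For retained $l$ we have $\hat u_{l-2}>2\epsilon$. Therefore $g_{l-3}\ge\hat u_{l-2}/2$ and $g_{l-5}+\epsilon\le C\hat u_{l-2}$, which give

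$$\theta_lg_{l-5}\le C\hat a_l,\qquad\theta_l(g_{l-3}^2-g_{l+4}^2)\ge\hat a_l^2/2,\qquad\theta_l\le C\log\frac{g_{l-3}+\epsilon}{g_{l+4}+\epsilon}.\tag{A.10}$$

*The size of $S$.* We have $H_{f^*}(w)\le4w\sum_{l\ge0}a_l^2$. Regularity near zero and infinity gives $\sum_{l\notin\mathcal L}a_l^2\le Bw=o(1/J)$. By (A.4), $\sum_{\mathcal L}a_l^2\ge c/J$.

Let $l^*\le\infty$ be the first $l\ge0$ with $g_{l+1}<g_l/B$. Since $f^*(1/B)\ge f^*(0)/B^2$, we have $l^*\ge\min\mathcal L$. If $l^*$ is finite, then $\sum_{l>l^*}a_l^2\le g_{l^*+1}^2\le a_{l^*}^2$. So the indices $l\le l^*$ carry at least half of $\sum_{\mathcal L}a_l^2$.

If such an index has $\hat a_l>0$, it is retained, because

$$\hat u_{l-7}\le g_{l-8}+\epsilon\le B^8g_l+\epsilon\le2B^8\hat u_{l-2}.$$

Using $(a-4\epsilon)_+^2\ge a^2-8\epsilon a$, we obtain $S\ge c/J-8\epsilon\sqrt B\ge c'/J$.

*Second moments.* At most nine terms of $\psi$ are nonzero at any point, and $\theta_l\le1$. On the support of the $l$th term, the density of $|Z|$ is at most $Cg_{l-5}^2$. So (A.10) gives $E\psi(|Z|)^2\le CwS$.

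The last bound in (A.10) telescopes to $\sum_l\theta_l\le C\ell$. Hence $\sup\Psi^2\le Cw^2\ell^2\le Cw/J\le CwS$. As $\psi$ is supported in $[1/(3B),3B]$, boundedness and (A.5) follow.

*Means.* Let $\psi_0(R)=\sum_l\theta_l1\{(l-3)w\le R\le(l+4)w\}$. Then $\psi(z)\ge\psi_0(R)$ whenever $|z-R|<w$. Khinchin's representation gives

$$f^*(y)-f^*(y')\le E\big[1\{y\le R\le y'\}/(2R)\big],\qquad 0<y<y'.$$

With (A.10), this yields $E\psi_0(R)\ge cS$. Also $R\in[1/(3B),3B]$ whenever $\psi_0(R)>0$. This proves (A.8).

Put $R'=e^\zeta R$. Since $\chi=\Psi'$ and $\omega=(z\Psi)'$ almost everywhere, integration over $U$ gives

$$E[\chi(Z)\mid R]=\frac{\Psi(R'+d)-\Psi(R'-d)}{2R'},$$

$$E[\omega(Z)\mid R]=\frac{(R'+d)\Psi(R'+d)+(R'-d)\Psi(R'-d)}{2R'}.$$

The first expression has the sign of $d$, and its absolute value is at least $c|d|\psi_0(R)$. This proves (A.6).

If $R'\le1/(4B)$, the second expression and $\Psi(R'e^{\pm8B|d|})$ all vanish. Otherwise the second expression is a convex combination of $\Psi(R'+d)$ and $\Psi(R'-d)$, and both arguments lie between $R'e^{-8B|d|}$ and $R'e^{8B|d|}$. This proves (A.7). ∎

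### A.3. Upper bounds

**Proof of Theorem 4.1(i).** Let $f\in\mathcal F_n(J)$, $J\ge1$, and write $v=v_J$. We first show that, typically,

$$|\hat m_J-m(x_0)|\le\ell^{12}\rho_n(J).\tag{A.11}$$

*Initial fits.* Lemma A.3(a) applies to the sign fit with $b=b_0:=(\ell^9/N)^{s/(2s+1)}$, $\eta=cb_0$ and $V=1$. So $|\mu-m|\le\Lambda b_0$ on $G$. If $r_*>r_0$, then $\max(Jv,J^3/n)>\ell^{-14}$, and (A.11) follows.

Suppose now that $r_*\le r_0$. Since $J/N=v^{1+1/\gamma}$,

$$Nr_0^{2+1/\gamma}=(r_0/v)^{1+1/\gamma}\ell^{-2}\ge\ell^{10}.$$

As $\gamma\le s$, this also gives $b_0=o(r_0)$.

The quantile $z_0$ lies in $[1/(2A^3),1/(2A)]$, and $f\ge1/A$ on $[0,1/A]$. So Lemma A.3(a) applies to the second fit, with $\lambda=\tau+\log z_0$, $\eta=cr_0$ and $V=1$. Thus (A.3) holds with $r=r_0$ and $\kappa=\log z_0$.

*One stage.* Assume (A.3) and the conclusions of Lemma A.4.

In Step 2, (A.7) places the conditional mean of $\bar\omega$ between $\Gamma(-(1+8B^2)r)$ and $\Gamma((1+8B^2)r)$. By (A.5) and Bernstein's inequality, $\bar\omega$ typically differs from this mean by at most

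$$C\ell\sqrt{wS/n'}+C\ell^2/n'=o(rS),$$

because $n'rS\ge c\ell^9$. By (A.8) and continuity, $\bar\omega=\Gamma(\zeta_0)$ for some $|\zeta_0|\le9B^2r$.

In Step 3, the tolerance $b=(\ell^9Jr/N)^{s/(2s+1)}$ satisfies

$$(b/r)^{2+1/s}\le\ell^9(v/r)^{1+1/\gamma}\le\ell^{-3}.$$

For $|u-m(X_t)|\le5r$, the argument of $\chi$ is admissible, with $d=(m(X_t)-u)e^{-\hat\tau(X_t)}$. By (A.5) and (A.6), we may take $\eta=cbS$ and $V=CwS$ in Lemma A.3(b). The left side of (A.2) is at least $cNb^{2+1/s}/(Jr)=c\ell^9$. The new $\mu$ therefore satisfies

$$|\mu-m|\le\Lambda(\ell^9Jr/N)^{s/(2s+1)}=o(r)\qquad\text{on }G.\tag{A.12}$$

In Step 4, take $\lambda=\tau+\kappa-\zeta_0$. The pilot is within $10B^2r$ of $\lambda$. For $|u-\lambda(X_t)|\le50B^2r$, the argument of $\omega$ is admissible, with

$$\zeta=\zeta_0+\lambda(X_t)-u,\qquad d=o(r).$$

By (A.5), (A.7) and (A.8), we may take $\eta=crS$ and $V=CwS$. The left side of (A.2) is at least $cNr^{1+1/\gamma}/J\ge c\ell^{12}$. Hence the new $\hat\tau$ is within $r/2$ of $\lambda$.

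So (A.3) holds with $r/2$ and $\kappa-\zeta_0$ in place of $r$ and $\kappa$. The total change in $\kappa$ over all stages is at most $18B^2r_0=o(1)$, so the bound on $\kappa$ persists. There are at most $\log_2n+1$ stages, so the folds suffice. At the last stage $r<2r_*$, and $J^3/n\le1$ because $r_*\le r_0$. Thus (A.12) gives (A.11).

*Selection.* Let $J_0$ be the smallest grid value not below $J_n(f)$. The classes $\mathcal F_n(J)$ increase with $J$, so typically (A.11) holds for all grid values $J\ge J_0$. Then the selected index is at most $J_0$, and $\hat m(x_0)$ lies in the interval indexed by $J_0$. Its error is at most $2\ell^{12}\rho_n(J_0)\le\ell^{13}\rho_n(f)$. ∎

**Proof of Theorem 3.1(i).** The condition $r\ge\ell^{12}J^2/n$ was used only to prove (A.9) and to control $\bar\omega$. For $\tilde m_f$, (A.9) holds deterministically and $\bar\omega=\Gamma(0)$. Hence $\zeta_0=0$ and $\kappa=\log z_0$ at every stage. The same proof, with $r_*=\ell^{12}v_J$, gives an error of at most $\ell^{12}\delta_n(J)\le\ell^{13}\delta_n(f)$. ∎

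### A.4. Lower bounds

We place a prior on $\sigma$ or on $f$. Let $p$ be the resulting density of $(Y_1,\dots,Y_n)$, given the design, when $m=0$. Put $\mathcal I_t=\int(\partial_tp)^2/p$.

The density $p$ is even in each coordinate, so $\partial_t\sqrt p\,\partial_u\sqrt p$ integrates to zero for $t\ne u$. Consequently, for $d\in\mathbb R^n$,

$$\int\big(\sqrt{p(y-d)}-\sqrt{p(y)}\big)^2dy\le\int(d\cdot\nabla\sqrt p)^2=\tfrac14\sum_td_t^2\,\mathcal I_t.\tag{A.13}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Suppose that $\mathcal I_t\le\mathcal I$ whenever $|X_t-x_0|\le1/8$, where

$$c\le\mathcal I\le\ell^4N^{\gamma/(\gamma+1)}.$$

Take $b=(\ell^2N\mathcal I)^{-s/(2s+1)}$, $h=Cb^{1/s}$ and $m_1(x)=b\varphi((x-x_0)/h)$. Then $m_1\in\Sigma(s)$ for $C$ large, $h\to0$ and $Nh\to\infty$.

With $d_t=m_1(X_t)$, Lemma A.2(b) bounds (A.13) by $C\ell Nb^{2+1/s}\mathcal I=C/\ell$. By Le Cam's two-point inequality, every estimator then has

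$$\text{error at least }\tfrac12(\ell^2N\mathcal I)^{-s/(2s+1)}\text{ with probability at least }\tfrac12-o(1),\tag{A.14}$$

for some $m\in\{0,m_1\}$ and some point in the support of the prior. Our priors do not depend on the design, so this also holds unconditionally.

It remains to bound $\mathcal I_t$. Both priors use independent variables $\xi_j$ with density $\pi_0(\xi)=2(1-\xi)$ on $[0,1]$. The function $(x,y)\mapsto x^2/y$ is convex. So on any set of values of $y_t$, we may bound $\int(\partial_tp)^2/p$ by conditioning on any chosen $\xi_j$'s and averaging afterwards.

**Lemma A.5.** *Let $p(y)=\int\pi_0(\xi)\prod_uq_{u,\xi}(y_u)\,d\xi$, where the $q_{u,\xi}$ are densities with absolutely continuous square roots. Let $\mathcal B\subset\mathbb R$. Suppose that, for all $\xi\le\xi'$,*

$$\prod_{u\ne t}\int\frac{q_{u,\xi}^2}{q_{u,\xi'}}\le C_1,\qquad q_{t,\xi}\le C_1q_{t,\xi'}\ \text{ on }\mathcal B.$$

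*Then*

$$\int_{y_t\in\mathcal B}\frac{(\partial_tp)^2}p\le16C_1^2\int_{\mathcal B}\Big(\int_0^1\big|\partial_y\sqrt{q_{t,\xi}(y)}\big|\,d\xi\Big)^2dy .$$

*Proof.* Fix $y_t\in\mathcal B$. Write $q_\xi=q_{t,\xi}(y_t)$, $k_\xi=|\partial_{y_t}\sqrt{q_\xi}|$ and $L_\xi=\prod_{u\ne t}q_{u,\xi}(y_u)$. By Cauchy–Schwarz,

$$(\partial_tp)^2\le4\Big(\int k_\xi\,d\xi\Big)\int\pi_0(\xi)^2L_\xi^2q_\xi k_\xi\,d\xi .$$

For each $\xi$, we have $p\ge C_1^{-1}q_\xi\int_\xi^1\pi_0(\xi')L_{\xi'}d\xi'$. Since $\int_\xi^1\pi_0=(1-\xi)^2$, Jensen's inequality gives

$$\int\frac{L_\xi^2q_\xi}p\,dy_{-t}\le\frac{C_1}{(1-\xi)^4}\int_\xi^1\pi_0(\xi')\int\frac{L_\xi^2}{L_{\xi'}}\,dy_{-t}\,d\xi'\le\frac{C_1^2}{(1-\xi)^2}.$$

Now use $\pi_0(\xi)^2=4(1-\xi)^2$ and integrate over $y_t$. ∎

**Proof of Theorem 3.1(ii).** Let $J=J_n(f)$, $v=v_J$, $w=v/\ell$ and $h_1=Cw^{1/\gamma}$. Take the prior

$$\tau(x)=w\sum_{|j|h_1\le1/4}\xi_j\,\varphi\big((x-x_0)/h_1-j\big).$$

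For $C$ large, $\tau\in\Sigma(\gamma)$ and $0\le\tau\le2w$. Also $Nh_1\to\infty$, because $Nv^{1/\gamma}=1/H_f(v)\ge1/(Av)$.

Assume first that $g$ is absolutely continuous. Given $t$ with $|X_t-x_0|\le1/8$, choose $j$ whose bump equals one at $X_t$, and condition on the other $\xi$'s. Then $q_{u,\xi}(y)=f(y/\sigma_u)/\sigma_u$, where $\sigma_u=\sigma(X_u)\ge1$ is nondecreasing in $\xi=\xi_j$.

For $\xi\le\xi'$, unimodality gives $q_{u,\xi}\le e^wq_{u,\xi'}$. This bounded ratio and Lemma A.1 yield

$$\int\frac{q_{u,\xi}^2}{q_{u,\xi'}}\le1+C\int\big(\sqrt{q_{u,\xi}}-\sqrt{q_{u,\xi'}}\big)^2\le1+C\big(K_f(w)+w^2\big)\le1+CH_f(w).$$

At most $C\ell Nh_1$ observations depend on $\xi_j$. Moreover $H_f(w)\le H_f(v)/\ell$, so

$$\ell Nh_1H_f(w)\le CNv^{1/\gamma}H_f(v)=C.$$

Thus Lemma A.5 applies with $\mathcal B=\{|y|\ge1/A\}$.

Let $\sigma_0$ be the value of $\sigma_t$ at $\xi=0$. Since $\partial_\xi g(y/\sigma_t)=wy|g'(y/\sigma_t)|/\sigma_t$ for $y>0$,

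$$\int_0^1\big|\partial_y\sqrt{q_{t,\xi}(y)}\big|\,d\xi\le\frac{g(ye^{-w}/\sigma_0)-g(y/\sigma_0)}{wy}.$$

So $\mathcal B$ contributes at most $CK_f(w)/w^2$ to $\mathcal I_t$. On its complement, conditioning on all the $\xi$'s gives a contribution of at most $8\int_0^{1/A}g'^2\le8A$. Therefore

$$\mathcal I_t\le CH_f(w)/w^2\le C\ell/(Jv).$$

For general $f$, replace $g$ on $[1/A,A]$ by its linear interpolant on a fine grid, and normalise. As the mesh tends to zero with $n$ fixed, the approximants converge to $g$ in $L^2$. Hence $H_f(w)$ and the left side of (A.13) converge, while the constants above stay bounded. So the bound on (A.13) passes to the limit.

Now (A.14), with $\mathcal I=C\ell/(Jv)$, proves the claim uniformly in $f$. ∎

**Proof of Theorem 4.1(ii).** Let $f_0(y)=(3-|y|)/10$ for $|y|\le2$, and $f_0(y)=e^{2-|y|}/10$ otherwise. This density is in $\mathcal F$.

Put $M=\lfloor J/\ell\rfloor$. Divide $[1,2]$ into $M$ periods of length $\lambda=1/M$, and let $w=\min(\lambda/8,M^2/n)$. On the period starting at $y_j$, replace the linear descent of $f_0$ by two downward steps of height $\lambda/20$, placed at

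$$y_j+\lambda/4+w\xi_j\qquad\text{and}\qquad y_j+3\lambda/4-w\xi_j.$$

Make each step a centred linear ramp of width $n^{-2}$, and reflect the construction about zero. The two positions average to the midpoint of the period, so mass is preserved. The resulting densities $f_\xi$ are positive, Lipschitz and in $\mathcal F$.

In (A.1), retain only pairs of points in the same ramp. This gives

$$H_{f_\xi}(v_J)\ge cM\lambda^2v_J\ge v_J/J,\tag{A.15}$$

so $f_\xi\in\mathcal F_n(J)$.

*Case $\rho_n(J)=\delta_n(J)$.* Increments of $\sqrt{f_\xi}$ over a distance $v$ are at most $C(1/M+v)$. Hence $H_{f_\xi}(v)\le Cv(1/M+v)$. Since $v_J\le1/J$, this implies $J_n(f_\xi)\ge cM$. Theorem 3.1(ii), applied to any one $f_\xi$, proves the claim.

*Case $\rho_n(J)>\delta_n(J)$.* Take $\sigma\equiv1$ and the prior on $f_\xi$. Let $\mathcal B_j$ be the $j$th period together with its reflection, and condition on all $\xi$'s except $\xi_j$.

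Changing $\xi_j$ changes the density by at most $C\lambda$, on a set of measure at most $Cw$ where it is bounded below. The $\chi^2$ divergence is therefore at most $C\lambda^2w\le C/n$, and Lemma A.5 applies.

On $\mathcal B_j$, the inner integral in that lemma is at most $C\lambda/w$, and it vanishes outside a set of measure $Cw$. Outside the periods, the contribution to $\mathcal I_t$ is at most the Fisher information of $f_0$. Hence

$$\mathcal I_t\le C+CM\lambda^2/w\le C\ell^3\max(1,n/J^3).$$

In the present case the right side is at most $C\ell^3/(Jv_J)$, so it lies in the range required for (A.14). This proves the claim. ∎

**Proof of Corollary 4.1.** By (2.1),

$$\Big(\frac{\rho_n(J)}{\delta_n(J)}\Big)^{2+1/s}=\max\Big\{1,\ \frac{\min(1,J^3/n)\,N^{\gamma/(\gamma+1)}}{J^{(2\gamma+1)/(\gamma+1)}}\Big\}.$$

The second entry is largest at $J=n^{1/3}$, where it equals $n^{(3\beta\gamma-2\gamma-1)/(3\gamma+3)+o(1)}$. This proves (i).

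For (ii), take $J=n^{1/3}$. For large $n$ this falls under the second case of the preceding proof. That argument works on any fixed subinterval of $[1,2]$, with $\lambda$ equal to its length divided by $M$. It also works for any positive base density in $\mathcal F$ which has finite Fisher information and equals $f_0$ on that subinterval. Only the constants change, and they are absorbed by the logarithms for large $n$.

Start from $f^{(0)}=f_0$. Given $f^{(i-1)}$, apply the argument on $[1+2^{-i},1+2^{1-i}]$ with a large sample size $n_i$. This gives a staircase modification $f^{(i)}$ and a function $m$ for which, at $n=n_i$ and with $\sigma\equiv1$,

$$P\big(|\bar m_n-m(x_0)|\ge\ell^{-3}\rho_n(n^{1/3})\big)\ge2/5.$$

The $i$th modification has supremum norm at most $1/M$, which tends to zero as $n_i\to\infty$. So we can let $n_i$ grow fast enough that the $f^{(i)}$ converge uniformly to some $f$ with $\|f-f^{(i)}\|_1\le n_i^{-3}$.

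The limit $f$ is positive, continuous and in $\mathcal F$. Replacing $f^{(i)}$ by $f$ changes the displayed probability by at most $n_i^{-2}$. Finally, $f$ retains the ramps of the $i$th modification, so (A.15) gives $f\in\mathcal F_{n_i}(n_i^{1/3})$. Along the sequence $n_i$, therefore,

$$\rho_n(n^{1/3})/\delta_n(f)\ge\rho_n(n^{1/3})/\delta_n(n^{1/3})=n^{\Delta+o(1)},$$

which proves (ii). ∎
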